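\documentclass[1p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\Dn}{\mathcal{D}^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}

\title{Optimal symmetry reduction over the doubly nonnegative cone is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Jordan reduction of Permenter and Parrilo restricts a conic program to a so-called admissible subspace. Brosch and de Klerk carried the method over to the doubly nonnegative cone by working with partition subspaces. We ask whether the smallest of all admissible subspaces can be found efficiently for this cone, and show that it cannot unless $\mathrm{P}=\mathrm{NP}$. For programs with an $n\times n$ matrix variable and a single equality constraint, it is NP-hard to distinguish those that reduce to a linear program with at most $n^\varepsilon$ variables and inequalities from those that admit no reduction at all. Deciding whether a given orthogonal projection preserves the doubly nonnegative cone is coNP-hard, although this takes polynomial time for the semidefinite cone and for the nonnegative cone.
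\end{abstract}
\begin{keyword}
Doubly nonnegative cone \sep Symmetry reduction \sep Computational complexity \MSC{90C22\sep 90C60\sep 05E30}
\end{keyword}
\maketitle

\section{Introduction}

Our subject is the cost of finding the best symmetry reduction of a conic program over the doubly nonnegative cone $\Dn=\Sn_+\cap\mathcal N^n$. Here $\Sn$ is the space of real symmetric $n\times n$ matrices, and $\Sn_+$ and $\mathcal N^n$ consist of its positive semidefinite and its entrywise nonnegative elements. It will be enough to consider the programs
\begin{equation}\label{eq:prog}
 \min\{\langle C,X\rangle \mid \langle T,X\rangle=1,\ X\in\Dn\},
\end{equation}
where $T$ is positive definite and has positive entries. A subspace $S\subseteq\Sn$ is \emph{admissible} for \eqref{eq:prog} if it contains $C$ and $T$, and the orthogonal projection $P_S$ onto it maps $\Dn$ into itself. The program and its dual may then both be restricted to $S$. There is a unique smallest admissible subspace $S_{\min}$.

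Admissible subspaces were introduced by Permenter and Parrilo \cite{PP}. For semidefinite programs they computed the smallest one that has a unit, by closing the data under a linear map and under squaring. A related method for linear programs is due to Grohe et al.\ \cite{GKMS}. Brosch and de Klerk \cite{BdK} showed that subspaces spanned by Jordan configurations can be used for $\Dn$, and implemented a partition algorithm that finds the smallest of these. They gave evidence that little is lost in this way, and left open whether an orthogonal projection that preserves $\Dn$ must preserve $\mathcal N^n$, or $\Sn_+$. For Jordan configurations that do not come from coherent configurations see \cite{MRK}, and for the combination with facial reduction see \cite{HSW}.

All these methods optimize over a tractable class of subspaces. We ask a question that does not seem to have been raised: \emph{can $S_{\min}$ itself be computed efficiently, or can one at least tell whether the partition algorithm has missed a reduction?}

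\subsection*{Outline and contributions of this paper}
Our main result, Theorem \ref{thm:main}, is that for every $\varepsilon>0$ it is NP-hard to distinguish $\dim S_{\min}\le n^\varepsilon$ from $S_{\min}=\Sn$. This holds for programs \eqref{eq:prog} on which the partition algorithm achieves nothing.

In Section \ref{sec:prelim} we show that neither $\mathcal N^n$ nor $\Sn_+$ is responsible on its own. For every polyhedral cone $S_{\min}$ can be computed in polynomial time. One can also test in polynomial time whether an orthogonal projection preserves $\Sn_+$, so the known hardness of this test for general linear maps \cite{LNQY} is of no help. In Section \ref{sec:identity} we show that the partition algorithm is optimal for \eqref{eq:prog} among subspaces containing the identity, and answer the two questions of \cite{BdK} by a $4\times4$ example. Section \ref{sec:family} contains the main construction, a family of subspaces with one diagonal block that can be prescribed almost freely. In Section \ref{sec:cut} we encode the maximum cut problem in that block, and prove that a negative eigenvalue there forces $S_{\min}$ to be the whole space.

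\section{Preliminaries on admissible subspaces}\label{sec:prelim}

\subsection{Positive subspaces}
Let $\mathcal K$ be a closed convex cone in a Euclidean space, with dual cone $\mathcal K^*$, and consider the problem
\[
\inf\{\langle C,X\rangle\mid X\in (X_0+\mathcal L)\cap\mathcal K\},
\]
where $\mathcal L$ is a subspace. We call a subspace $S$ \emph{$\mathcal K$-positive} if $P_S(\mathcal K)\subseteq\mathcal K$. It is \emph{admissible} if, in addition, it contains $P_{\mathcal L}(C)$, $P_{\mathcal L^\perp}(X_0)$ and $P_{\mathcal L}(S)$; see \cite[Theorem 2.4]{BdK}. For \eqref{eq:prog} this is the definition given above. As $P_{S\cap S'}=\lim_k(P_SP_{S'})^k$, intersections of admissible subspaces are admissible, so $S_{\min}$ exists.

The following standard fact says that positive subspaces are closed under the Moreau decomposition.

\begin{lem}\label{lem:moreau}
Let $S$ be $\mathcal K$-positive, and let $Y\in\mathcal K$ and $Z\in\mathcal K^*$ be orthogonal. If $Y-Z\in S$, then $Y,Z\in S$.
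\end{lem}
\begin{proof}
We have $Y-P_SY=Z-P_SZ$, so $\langle Y-P_SY,Y-P_SY\rangle=\langle Y-P_SY,Z\rangle=-\langle P_SY,Z\rangle\le0$.
\end{proof}

Note that $(\Dn)^*$ contains $\Sn_++\mathcal N^n$. We write $X=X_+-X_-$ for the decomposition of $X\in\Sn$ into orthogonal positive semidefinite matrices, and $\|X\|$ for the spectral norm.

\begin{cor}\label{cor:near}
Let $S$ be $\Dn$-positive, and let $Y\in S$ be positive semidefinite with all entries positive. Then $X_+,X_-\in S$ for all $X\in S$ close enough to $Y$.
\end{cor}
\begin{proof}
By continuity $X_+$ has positive entries, so Lemma \ref{lem:moreau} applies.
\end{proof}

\subsection{Two tractable cases}
The next two propositions serve for comparison and are not used later. All input data are rational, and subspaces are given by bases.

\begin{prop}\label{prop:poly}
If $\mathcal K=\{x\mid\langle g_i,x\rangle\ge0 \text{ for all } i\}$ for a given finite list of vectors $g_i$, then $S_{\min}$ can be computed in polynomial time.
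\end{prop}
\begin{proof}
Let $\Pi$ be the nearest point map of $\mathcal K$. For a linearly independent set $F$ of vectors $g_i$, we have $\Pi=P_{F^\perp}$ on the cell
\[
\{x\mid P_{F^\perp}x\in\mathcal K,\ P_{F^\perp}x-x\in\operatorname{cone}F\}.
\]
The cells cover the space and are defined by linear forms of polynomial size. Convex quadratic programming \cite{KTK} finds $\Pi x$, and then a cell containing $x$, in polynomial time.

We maintain a basis $b_1,b_2,\dots$ of a subspace $S\subseteq S_{\min}$, starting from $P_{\mathcal L}(C)$ and $P_{\mathcal L^\perp}(X_0)$. If some $P_{\mathcal L}b_i$ is not in $S$, we add it. Otherwise linear programming either shows that $S$ is $\mathcal K$-positive, and we stop, or finds $y\in\mathcal K$ with $x=P_Sy\notin\mathcal K$. In the latter case $z=\Pi x-x\in\mathcal K^*$ satisfies $\langle z,x\rangle<0\le\langle z,y\rangle$. Hence $z\notin S$, and so $\Pi x\notin S$.

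Replace $x$ by $x+\sum_i\epsilon^ib_i$. For a sufficiently small $\epsilon>0$ of polynomial bit size we still have $\Pi x\notin S$, and no defining form of a cell vanishes at $x$ unless it vanishes on $S$. A cell containing $x$ then contains an open subset of $S$. For this cell $P_{F^\perp}(S)\subseteq S_{\min}$ by Lemma \ref{lem:moreau}, and we add a vector $P_{F^\perp}b_i\notin S$.

Each step raises the dimension. Each new basis vector is an earlier one multiplied by a matrix whose size is polynomial in the original input, so all sizes stay polynomial.
\end{proof}

For the semidefinite cone we adapt an argument of Effros and St{\o}rmer \cite{ES}. No unit is assumed.

\begin{prop}\label{prop:psd}
One can decide in polynomial time whether a subspace $S\subseteq\Sn$ is $\Sn_+$-positive.
\end{prop}
\begin{proof}
Let $P=P_S$ and $Z=P(I)$. Positivity implies $Z\succeq0$ and $\pm X\preceq\|X\|Z$, hence $\ran X\subseteq\ran Z$, for $X\in S$. We test $Z\succeq0$ and the range condition, and then restrict to $\ran Z$, where $Z$ is invertible. The Jordan product $A*X=\frac12(AZ^{-1}X+XZ^{-1}A)$ has unit $Z$, and its squares are the positive semidefinite matrices. We claim that positivity is equivalent to the bilinear identity
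\begin{equation}\label{eq:module}
P(A*X)=A*P(X)\qquad\text{for all }A\in S\text{ and all }X,
\end{equation}
which can be checked on bases.

If $P$ is positive, then $P(X*X)\succeq P(X)*P(X)$ by Kadison's inequality \cite{Kad}. For $X=A\in S$ the difference of the two sides is orthogonal to $Z$, so it is zero. The first-order term at $A+\epsilon X$ then gives \eqref{eq:module}.

Conversely, \eqref{eq:module} makes $S$ a subalgebra. Given $X\succeq0$, let $E\in S$ be the $*$-idempotent belonging to the negative spectrum of $P(X)$. The map $U(Y)=2E*(E*Y)-E*Y=EZ^{-1}YZ^{-1}E$ commutes with $P$. Thus $U(P(X))\preceq0$ has inner product $\langle Z,U(X)\rangle\ge0$ with $Z$. It is therefore zero, which means that $P(X)\succeq0$.
\end{proof}

\section{Subspaces with and without the identity}\label{sec:identity}

A \emph{partition subspace} is spanned by symmetric $0/1$ matrices that sum to the all-ones matrix $J$. These matrices form a \emph{Jordan configuration} if the subspace contains $I$ and is closed under squaring. A subspace that is closed under squaring is also closed under the products $AB+BA$ and $ABC+CBA$.

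By \cite[Propositions 3.5 and 3.6]{BdK}, a $\Dn$-positive subspace containing $I$ has a basis of nonnegative matrices with disjoint supports. To obtain a Jordan configuration, $\Sn_+$-positivity is assumed there as well. We need a version without this assumption.

\begin{prop}\label{prop:rigid}
Let $S$ be $\Dn$-positive, and suppose that it contains $I$ and a matrix $T$ with positive entries. Then $S$ is spanned by a Jordan configuration.
\end{prop}
\begin{proof}
Let $u>0$ be the Perron vector of $T$, and let $Y=uu^T$. For $\mu$ just below the largest eigenvalue of $T$, the matrix $(T-\mu I)_+$ is a positive multiple of $Y\in\Dn$. So $Y\in S$ by Lemma \ref{lem:moreau}.

Let $X\in S$ be close to $Y$. Every eigenvalue $\mu$ of $X$ except the largest is close to $0$, so $(X-\mu I)_+\in S$ by Corollary \ref{cor:near}. Together with $I$ these matrices span all polynomials in $X$, so $X^2\in S$. The polynomial map $X\mapsto P_{S^\perp}(X^2)$ thus vanishes on an open subset of $S$, and hence on $S$.

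Take a basis of $S$ with disjoint supports. Since $I\in S$, each basis element is diagonal or has zero diagonal. So $S$ contains the diagonal part $\operatorname{Diag}(u)^2$ of $Y$, and also $D=\operatorname{Diag}(u)^{-1}$, which is a polynomial in it. Hence $J=DYD\in S$, and the basis can be scaled to $0/1$ matrices with sum $J$.
\end{proof}

Thus the partition algorithm, started with the diagonal split off, finds the smallest admissible subspace of \eqref{eq:prog} that contains $I$. Without the identity there are further reductions.

\begin{ex}\label{ex:four}
Write $(a,b,c)$ for the $4\times4$ circulant with first row $(a,b,c,b)$. Its eigenvalues are twice the coordinates of
\[
\mathcal F(a,b,c)=\tfrac12(a+2b+c,\ a-c,\ a-2b+c).
\]
The map $\mathcal F$ is an isometric involution, so it exchanges the nonnegative and the positive semidefinite circulants. Let $S=\{(a,b,c)\mid a=2b+c\}$ be its fixed space. Then $P_S$ is the average over cyclic shifts followed by $\frac12(\mathrm{id}+\mathcal F)$, and it preserves $\mathcal D^4$. It sends both $(0,1,0)\in\mathcal N^4$ and $(1,0,-1)\in\mathbb S^4_+$ to $\frac12(1,1,-1)$, which lies in neither cone. Hence $S$ is neither $\mathcal N^4$-positive nor $\mathbb S^4_+$-positive.
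\end{ex}

The map $\mathcal F$ is an instance of Delsarte's duality of association schemes \cite{Del}. It ties each off-diagonal entry to an eigenvalue, so that the two vanish together. We now arrange the same on a larger scale, while leaving one block free.

\section{A family of subspaces with a free block}\label{sec:family}

From now on $m$ is a sufficiently large odd integer, and $q\ge m^{12}$ is a power of $4$. Asymptotic notation refers to $m\to\infty$ and is uniform in all other data. Polynomial time means polynomial in $q$. Put
\[
s=q^2,\qquad v=s^2,\qquad r=q-1,\qquad p=r/s,\qquad n=4v^2 .
\]

\subsection{Cyclotomic graphs}
Let $\F=\mathrm{GF}(v)$, with additive characters $\chi_\xi(g)=(-1)^{\operatorname{tr}(\xi g)}$. Let $\Omega_0$ be the subgroup of index $q+1$ of $\F^*$, and $\Omega_0,\dots,\Omega_q$ its cosets. They have size $r(s+1)<q^3$. We use the following case of uniform cyclotomy.

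\begin{thm}[Baumert, Mills and Ward \cite{BMW}]
The sum $\sum_{g\in\Omega_0}\chi_\xi(g)$ equals $r-s$ if $\xi\in\Omega_0$, and equals $r$ for all other $\xi\ne0$.
\end{thm}

The \emph{Cayley matrix} of a function $f$ on $\F$ has entries $f(a+a')$, and eigenvalue $\sum_gf(g)\chi_\xi(g)$ on $\chi_\xi$. Let $A_j$ be the Cayley matrix of the indicator function of $\Omega_j$, and let
\[
E_j=\frac1v\sum_{\xi\in\Omega_j^{-1}}\chi_\xi\chi_\xi^T,\qquad \Delta=I_v+\frac1sJ_v .
\]
The $E_j$ are mutually orthogonal projections with sum $I_v-J_v/v$. Comparing eigenvalues gives
\begin{equation}\label{eq:AE}
A_j+sE_j=r\Delta\qquad(j=0,\dots,q).
\end{equation}
In particular, the nonnegative matrix $A_j$ and the semidefinite matrix $E_j$ point in nearly opposite directions. The idea of obtaining such pairs from strongly regular graphs is due to Goldberg and Shaked-Monderer \cite{GSM}. What matters here is that we have many pairs with the same sum.

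\subsection{The subspace}
We index $\R^n=\R^v\otimes\R^4\otimes\R^v$ by triples $(a,i,b)$. Put $z=(1,1,-1,-1)^T$ and
\[
\alpha(X)=\frac1{2s}X\otimes J_4\otimes J_v,\qquad\beta(X)=I_v\otimes I_4\otimes X .
\]
The construction depends on matrices $R_j\in\mathbb S^v$ and $H_j\in\Sn$, for $j\in[m]=\{1,\dots,m\}$, with the following properties.
\begin{itemize}
\item[(R)] $R_j$ arises from $A_j$ by changing the signs of some entries.
\item[(H)] $H_j^2=\beta(E_j)$. The entry of $H_j$ in position $((a,i,b),(a',i',b'))$ is zero unless $a=a'$ and $i\ne i'$, and is at most $1/(8ms)$ in absolute value.
\end{itemize}
Define
\begin{align*}
T&=\alpha(\Delta)+\beta(\Delta), & c_j&=\alpha(A_j/s)+\beta(E_j),\\
h_j&=\frac1{2s^2}R_j\otimes zz^T\otimes J_v+H_j, & d_j&=\alpha(E_j)+\beta(A_j/s),
\end{align*}
and let
\[
S_0=\operatorname{span}\{T,c_1,h_1,\dots,c_m,h_m\}.
\]
The matrix $T$ is positive definite with positive entries. By \eqref{eq:AE} we have $d_j=pT-c_j\in S_0$.

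For $X=tT+\sum_j(x_jc_j+y_jh_j)$ we set $x_j=y_j=0$ if $j\notin[m]$, and
\[
t'=t+p\sum_jx_j,\qquad\tau=t'+\frac{s+1}{2s}\,t .
\]
Then $X=\alpha(X_1)+\beta(X_2)+\sum_jy_jh_j$, where by \eqref{eq:AE}
\begin{align*}
X_1&=t\Delta+\sum_jx_jA_j/s=t'\Delta-\sum_jx_jE_j,\\
X_2&=t\Delta+\sum_jx_jE_j=t'\Delta-\sum_jx_jA_j/s .
\end{align*}
The entries of $X$ are therefore as follows, where $\pm$ is the sign of the corresponding entry of $h_j$.
\begin{equation}\label{eq:entries}
\begin{array}{l|l}
\text{position}&\text{entry of }X\\\hline
a+a'\in\Omega_j&(t+x_j\pm y_j)/(2s^2)\\
a=a',\ i\ne i'&(s+1)t/(2s^2)+\text{entry of }\sum_jy_jH_j\\
a=a',\ i=i',\ b+b'\in\Omega_j&(\tau-x_j)/s\\
\text{diagonal}&t'+\tau/s
\end{array}
\end{equation}
The first row determines $t$, $x$ and $y$, so $\dim S_0=2m+1$.

By (H), the matrix $H_j$ has eigenvalues $\pm1$ on $\ran\beta(E_j)$ and vanishes on the orthogonal complement. So $\R^n$ is the orthogonal sum of the following invariant subspaces, where $j=0,\dots,q$.
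\begin{equation}\label{eq:blocks}
\begin{array}{l|l}
\text{subspace}&\text{action of }X\\\hline
\R^v\otimes\R^4\otimes\ran E_j&t+x_j\pm y_j\text{ where }H_j=\pm1\\
\ran E_j\otimes\one\otimes\one&2s(\tau-x_j)\\
\R\,\one\otimes\one\otimes\one&(s+1)(2st'+t)\\
\R^v\otimes\{\one,z\}^\perp\otimes\one&(s+1)t\\
\R^v\otimes z\otimes\one&M(X):=(s+1)tI_v+2\sum_jy_jR_j
\end{array}
\end{equation}
The free block is $M(X)$. The linear forms that occur in both tables define the polyhedral cone
\[
\mathcal P=\{X\in S_0\mid t+x_j+y_j\ge0,\ \ t+x_j-y_j\ge0,\ \ \tau-x_j\ge0\ \ (j\in[m])\},
\]
which has $T$ in its interior. Put $\rho=t+\tau$ and $\bar x_j=t+x_j$. Then
\[
\rho=\Big(\frac52+\frac1{2s}-pm\Big)t+p\sum_{j\in[m]}\bar x_j ,
\]
so $(\rho,\bar x,y)$ are coordinates on $S_0$. In these coordinates $\mathcal P$ is given by $|y_j|\le\bar x_j\le\rho$. As $pm\le m/q$, it follows that
\begin{equation}\label{eq:t}
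t,\ t'=\big(\tfrac25+O(m/q)\big)\rho\qquad\text{on }\mathcal P .
\end{equation}

\begin{prop}\label{prop:family}
Assume \emph{(R)} and \emph{(H)}.
\begin{enumerate}
\item The matrices $c_j\pm h_j$ and $d_j$ lie in $(\Dn)^*$. As linear forms on $S_0$, they are positive multiples of $t+x_j\pm y_j$ and $\tau-x_j$. Moreover, $P_{S_0}(\Dn)\subseteq\mathcal P$.
\item Let $0\ne X\in\mathcal P$. All entries and eigenvalues in \eqref{eq:entries} and \eqref{eq:blocks} are positive, except possibly the eigenvalues of $M(X)$ and the multiples of the $3m$ forms that define $\mathcal P$. In particular, $X\in\Dn$ if and only if $M(X)\succeq0$.
\end{enumerate}
\end{prop}
\begin{proof}
We have
\[
c_j\pm h_j=\frac1{2s^2}\big(A_j\otimes J_4\pm R_j\otimes zz^T\big)\otimes J_v+\big(\beta(E_j)\pm H_j\big).
\]
The first term is nonzero and nonnegative, and on its support $X\in S_0$ has the entry $(t+x_j\pm y_j)/(2s^2)$. The second term is positive semidefinite, and on its range $X$ acts as $t+x_j\pm y_j$. Likewise, $X$ has the entry $(\tau-x_j)/s$ on the support of $\beta(A_j)$, and acts as $2s(\tau-x_j)$ on the range of $\alpha(E_j)$. This proves the first two claims. Since these $3m$ matrices lie in $S_0$, they have the same inner products with $P_{S_0}(Y)$ as with $Y$. For $Y\in\Dn$ these are nonnegative, so $P_{S_0}(Y)\in\mathcal P$.

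In the second part $\rho>0$, so $t$, $t'$ and $\tau=\rho-t$ are positive by \eqref{eq:t}. This covers everything except the second row of \eqref{eq:entries}. By (H), those entries are at least $t/(2s)-\rho/(8s)>0$.
\end{proof}

\subsection{Removing all Jordan symmetry}
To choose signs we use Raghavan's method of pessimistic estimators \cite{Rag}. Put $\eta=q^{3/2}(4+\ln 2v)$, and note that $\eta/s=O(q^{-1/2}\log q)=o(m^{-5})$.

\begin{lem}\label{lem:round}
Given $\Omega\subseteq\F$ with $|\Omega|\le q^3$ and a rational function $f\colon\Omega\to[-1,1]$, one can find in polynomial time $\sigma\colon\Omega\to\{\pm1\}$ with
\[
\Big|\sum_{g\in\Omega}(\sigma(g)-f(g))\chi_\xi(g)\Big|\le\eta\qquad\text{for all }\xi\in\F .
\]
\end{lem}
\begin{proof}
Let $\kappa=q^{-3/2}$. Choose the signs one at a time, and consider
\[
\sum_{\xi\in\F}\sum_\pm\prod_g\big(1\pm\kappa(\sigma(g)-f(g))\chi_\xi(g)\big),
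\]
with the product over the elements treated so far. Initially this equals $2v$. It is affine in the next value $\sigma(g)$, and the value $f(g)$ would leave it unchanged. So one of the two signs does not increase it. In the end every product is positive and at most $2v$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, the sum in the lemma is at most $(\ln2v+4\kappa^2|\Omega|)/\kappa\le\eta$ in absolute value.
\end{proof}

\begin{prop}\label{prop:H}
One can compute in polynomial time rational matrices $H_j$ satisfying \emph{(H)} such that, for any choice of the $R_j$, the only $\Dn$-positive subspace containing $S_0$ and $I$ is $\Sn$.
\end{prop}
\begin{proof}
Apply Lemma \ref{lem:round} to $f=0$ on $\Omega_j^{-1}$, and put $F_j=\frac1v\sum_{\xi\in\Omega_j^{-1}}\sigma(\xi)\chi_\xi\chi_\xi^T$. Then $F_j^2=E_j$, and the entries of $F_j$ are at most $\eta/v=o(1/(ms))$ in absolute value. If $\pi$ is the permutation matrix of $(12)(34)$, then $H_j=I_v\otimes\pi\otimes F_j$ satisfies (H).

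We now perturb $H_1$. Write $E=E_1$ and $F=F_1$. The matrix $H_1$ is a direct sum of $2v$ blocks $\left(\begin{smallmatrix}0&F\\F&0\end{smallmatrix}\right)$. Replace block number $l$ by
\[
\begin{pmatrix}0&U_l\\U_l^T&0\end{pmatrix},\qquad U_l=(I+\epsilon K_l)(I-\epsilon K_l)^{-1}F,
\]
where $K_l=EK_lE$ is skew-symmetric. Then $U_lU_l^T=U_l^TU_l=E$ and $\|U_l-F\|\le2\epsilon\|K_l\|$, so (H) persists for small $\epsilon>0$. We claim that the $2v^3$ entries of the matrices $U_l$ can be made nonzero and pairwise distinct.

The $2v$ columns of $E$ and $F$ have squared length $r(s+1)/v>3/s$. Their mutual inner products are entries of $F$ or off-diagonal entries of $E$, so by \eqref{eq:AE} they are at most $1/s$ in absolute value. By diagonal dominance any four of these columns are linearly independent. The exterior products of a column of $E$ with a column of $F$ are therefore nonzero and pairwise distinct. Equivalently, so are the linear forms $K\mapsto(KF)_{bb'}$ on the skew-symmetric matrices $K=EKE$.

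Thus the numbers $(K_lF)_{bb'}$ are nonzero and pairwise distinct once $(K_l)_l$ avoids polynomially many hyperplanes. We find such a point by trying integer points on a moment curve, with respect to a rational basis. The entries of the $U_l$ are then rational functions of $\epsilon$ of degree at most $v$, with distinct nonzero derivatives $2(K_lF)_{bb'}$ at $0$. So only polynomially many values of $\epsilon$ fail, and a small good value of polynomial bit size is found by trial. This proves the claim.

Let $S$ be $\Dn$-positive and contain $S_0$ and $I$. By Proposition \ref{prop:rigid} it is spanned by a Jordan configuration, and $T$ and $h_1$ are constant on each of its classes. The matrix $T$ takes different values on the four types of position in \eqref{eq:entries}. Hence each position $(\omega,\omega')$ occupied by some $U_l$ forms a class together with its transpose. Squaring the matrix of this class gives $e_\omega e_\omega^T+e_{\omega'}e_{\omega'}^T\in S$. Every index $\omega$ has $v\ge2$ such partners $\omega'$, and multiplying two of these matrices gives $D_\omega=e_\omega e_\omega^T\in S$. The matrices $D_\omega JD_{\omega'}+D_{\omega'}JD_\omega\in S$, for all pairs of indices, span $\Sn$.
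\end{proof}

We fix these matrices $H_j$ for the rest of the paper.

\section{Reducing the maximum cut problem}\label{sec:cut}

It is NP-complete to decide whether a simple graph $([m],\mathcal E)$ has a cut with at least $\nu$ edges, where $1\le\nu\le|\mathcal E|$ \cite{GJS}. After adding isolated vertices, $m$ is large and odd. We choose the $R_j$ so that $M(X)$ is semidefinite on all of $\mathcal P$ exactly when there is no such cut. This step follows Nemirovskii's proof \cite{Nem} that semidefiniteness on a cube is hard to check, with the added restriction (R).

\subsection{Encoding the graph}
Let $N$ be the power of $2$ with $m\le N<2m$. We build sign vectors $w_1,\dots,w_m$ that consist of $N^2$ blocks of length $N$. At first every block of $w_j$ is row $j$ of the Sylvester--Hadamard matrix of order $N$. Then each edge $\{i,j\}$, $i<j$, is given a block of its own, in which $w_j$ is changed to minus row $i$. For $w(y)=\sum_jy_jw_j$, the mean square of the entries is
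\[
\phi(y)^2=\sum_jy_j^2-\frac2{N^2}\sum_{\{i,j\}\in\mathcal E}y_iy_j .
\]
If $y\in\{\pm1\}^m$ describes a cut with $k$ edges, then $\phi(y)$ equals
\[
\phi_k=\sqrt{m+(4k-2|\mathcal E|)/N^2}\in\big[\sqrt{m-1},\sqrt{m+1}\,\big].
\]
Since $\phi_\nu^2/\phi_{\nu-1}^2\ge1+1/(m^2(m+1))$, the numbers $\lambda$ with
\begin{equation}\label{eq:lambda}
\lambda\phi_{\nu-1}\le1-m^{-4},\qquad\lambda\phi_\nu\ge1+m^{-4}
\end{equation}
form an interval of length $\Omega(m^{-7/2})$. We take for $\lambda$ an integer multiple of $m^{-4}$ in it.

Choose additive subgroups $\Gamma\subseteq\F_0\subseteq\F$ of index $2N^3$ and $2$ in $\F$, and let $\F_1=\F\setminus\F_0$. Identify the $N^3$ coordinates of the $w_j$ with the cosets of $\Gamma$ in $\F_1$. In this way $w_j$ becomes a vector in $\R^v$ that is constant on cosets of $\Gamma$ and zero on $\F_0$. Let $w_0$ be the indicator vector of $\F_0$. Then
\[
W(y)=\frac2v\big(w_0w(y)^T+w(y)w_0^T\big)
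\]
has the eigenvalues $\pm\phi(y)$, and all its other eigenvalues are zero.

Let $\theta=2\lambda/(5r)$. Let $f_j$ equal $\theta$ on $\Omega_j\cap\F_1$ and $0$ elsewhere. Round $f_j$ on $\Omega_j$ by Lemma \ref{lem:round}, extend the result by zero, and let $B_j$ be its Cayley matrix. We define
\[
R_j=\operatorname{Diag}(w_0+w_j)\,B_j\operatorname{Diag}(w_0+w_j).
\]
These matrices satisfy (R) and commute with the translations by $\Gamma$.

\begin{lem}\label{lem:M}
For this choice of the $R_j$ the following hold.
\begin{enumerate}
\item If $X\in\mathcal P$ and $|y_j|\le\rho/2$ for all $j$, then $M(X)\succeq0$.
\item If no cut has $\nu$ or more edges, then $M(X)\succeq0$ for all $X\in\mathcal P$.
\item Otherwise there is an $X^*\in\mathcal P$ such that $M(X^*)$ has one negative and $v-1$ positive eigenvalues, and the eigenvector $u$ of the negative eigenvalue has no zero entry.
\end{enumerate}
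\end{lem}
\begin{proof}
The matrix $B_j$ is within $\eta$, in spectral norm, of the Cayley matrix of $f_j$. The latter is $\theta A_j$ with the blocks $\F_0\times\F_0$ and $\F_1\times\F_1$ set to zero. Deleting these blocks does not increase the norm of a matrix, and $\|A_j-pJ_v\|\le s$ by \eqref{eq:AE}. Hence
\[
\big\|R_j-\theta p\,(w_0w_j^T+w_jw_0^T)\big\|\le\eta+\theta s=o(sm^{-5}).
\]
As $\theta p=2\lambda/(5s)$, this and \eqref{eq:t} give
\begin{equation}\label{eq:approx}
\Big\|\frac5{2s}M(X)-\big(\rho I+\lambda W(y)\big)\Big\|\le\rho\cdot o(m^{-4})\qquad(X\in\mathcal P).
\end{equation}
The convex function $\phi$ attains its maximum over a cube at a vertex. So in the first part $\lambda\phi(y)\le\frac\rho2\sqrt{(m+1)/(m-1)}$, and in the second part $\lambda\phi(y)\le\rho(1-m^{-4})$. Both claims now follow from \eqref{eq:approx}.

For the third part let $y\in\{\pm1\}^m$ describe a cut with at least $\nu$ edges, and let $X^*$ have this $y$ and $\rho=\bar x_1=\dots=\bar x_m=1$. The matrix $I+\lambda W(y)$ has an eigenvalue at most $-m^{-4}$, with unit eigenvector
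\[
u_0=\big(w_0-w(y)/\phi(y)\big)/\sqrt v ,
\]
and its other eigenvalues are at least $1$. By \eqref{eq:approx}, the eigenvalues of $M(X^*)$ have the stated signs. Normalize $u$ and project its eigenvalue equation onto $u_0^\perp$. This shows that the component of $u$ in $u_0^\perp$ has length $o(m^{-4})$.

Since $m$ is odd, the entries of $w(y)$ on $\F_1$ are odd. So the restriction of $u_0$ to any coset of $\Gamma$ has length at least $(2N^3)^{-1/2}/\phi(y)=\Omega(m^{-2})$, and $u$ cannot vanish on a whole coset. The negative eigenvalue is simple, so each translation by $\Gamma$ maps $u$ to $\pm u$. Thus $|u|$ is constant on cosets, and $u$ has no zero entry.
\end{proof}

\subsection{The minimal admissible subspace}
It remains to choose the objective. Put
\[
G_{2j-1}=\tfrac12(c_j+h_j),\qquad G_{2j}=\tfrac12(c_j-h_j),\qquad C=\sum_{l=1}^{2m}l\,G_l ,
\]
and consider the program \eqref{eq:prog} with these $C$ and $T$.

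\begin{prop}\label{prop:generate}
Every admissible subspace $S$ contains $S_0$.
\end{prop}
\begin{proof}
For $\mu\in[2m-1]$ write $\mu T-C=Y-Z$, with
\[
Y=\mu T-\sum_l\min(l,\mu)\,G_l,\qquad Z=\sum_{l>\mu}(l-\mu)\,G_l .
\]
The coordinates of $Y$ satisfy $t=\mu$, $-\mu\le x_j\le0$ and $|y_j|\le\frac12$. The form $t+x_j\pm y_j$ belonging to $G_l$ takes the value $\mu-\min(l,\mu)$ at $Y$, and $\tau-x_j\ge\tau\ge(\frac32-pm)\mu>0$. By Proposition \ref{prop:family} we get $Y\in\mathcal P$, $Z\in(\Dn)^*$ and $\langle Y,Z\rangle=0$. As $\rho\ge1$, the first part of Lemma \ref{lem:M} gives $Y\in\Dn$. So $Z\in S$ by Lemma \ref{lem:moreau}. These $2m-1$ matrices $Z$, together with $C$, form a triangular system in the $G_l$. Hence all $G_l$ lie in $S$, as does $T$.
\end{proof}

\begin{prop}\label{prop:explode}
If some cut has at least $\nu$ edges, then every admissible subspace $S$ contains $I$.
\end{prop}
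\begin{proof}
We know that $S_0\subseteq S$. We apply Corollary \ref{cor:near} three times, reading off the negative parts from \eqref{eq:blocks}.

\emph{Step 1.} Take $X^*$ and $u$ from Lemma \ref{lem:M}, and move along the segment from $T$ to $X^*$. Since $M(T)=(s+1)I$, there is a point $Y$ strictly between the two at which $M(Y)$ is semidefinite with kernel $\R u$. This point is interior to $\mathcal P$, so by Proposition \ref{prop:family} it is positive semidefinite with positive entries. For $X$ slightly beyond $Y$, the matrix $X_-$ is a positive multiple of
\[
Q=uu^T\otimes zz^T\otimes J_v .
\]
Hence $Q\in S$. In the positions with $a=a'$ and $i=i'$, the entries of $Q$ are $u_a^2>0$.

\emph{Step 2.} Let $Y=T+x_1c_1$, with $x_1=(3s+1)/(2s(1-p))$. Then $\tau-x_1=0$, the other defining forms of $\mathcal P$ are positive, and $M(Y)=(s+1)I$. So $Y\in\Dn$ has kernel $\ran\alpha(E_1)$, and its zero entries form the support of $\beta(A_1)$. On this support $Q$ is positive. Thus, for a small $\epsilon>0$, the matrix $Y+\epsilon Q\in S$ is positive semidefinite with positive entries.

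The matrix $Q$ acts only on the last subspace in \eqref{eq:blocks}. Adding $\delta c_1$ changes $\tau-x_1$ to $-(1-p)\delta$. For small $\delta>0$, the negative part of $Y+\epsilon Q+\delta c_1$ is therefore a positive multiple of $\alpha(E_1)$. Hence $\alpha(E_1)\in S$, and since $d_1\in S$, also $\beta(A_1)\in S$.

\emph{Step 3.} For $\mu\ge0$ the matrix $T+\mu\beta(A_1)\in S$ has positive entries. It acts as $1-\mu(s-r)$ on $\ran\beta(E_1)$, and it is positive definite on the orthogonal complement. Taking $\mu$ slightly above $1/(s-r)$ gives $\beta(E_1)\in S$.

By \eqref{eq:AE} we now have $\beta(\Delta)\in S$, and so $\alpha(\Delta)=T-\beta(\Delta)\in S$. Finally,
\[
\beta(\Delta)-\frac{2s}{s+1}\,\alpha(\Delta)=I-Z,
\]
where $Z$ is zero in the positions with $(a,i)=(a',i')$ and positive elsewhere. Lemma \ref{lem:moreau} gives $I\in S$.
\end{proof}

\begin{thm}\label{thm:main}
Fix $\varepsilon>0$. From a graph and an integer $\nu$ one can compute in polynomial time a program \eqref{eq:prog} with rational data and the following properties.
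\begin{enumerate}
\item If no cut has $\nu$ or more edges, then $\dim S_{\min}\le n^\varepsilon$, and $S_{\min}\cap\Dn$ is a polyhedral cone with at most $n^\varepsilon$ facets.
\item If some cut has at least $\nu$ edges, then $S_{\min}=\Sn$.
\item In both cases the only admissible partition subspace is $\Sn$.
\end{enumerate}
In particular, it is NP-hard to distinguish $\dim S_{\min}\le n^\varepsilon$ from $S_{\min}=\Sn$.
\end{thm}
\begin{proof}
Let $q$ be the least power of $4$ with $q\ge\max\{m^{12},(3m)^{1/\varepsilon}\}$, and construct $C$ and $T$ as above. This takes time polynomial in $m$, and $3m\le n^\varepsilon$.

In the first case Proposition \ref{prop:family} and Lemma \ref{lem:M} give $P_{S_0}(\Dn)\subseteq\mathcal P\subseteq\Dn$. So $S_0$ is admissible and $S_0\cap\Dn=\mathcal P$. By Proposition \ref{prop:generate} we have $S_{\min}=S_0$. This space has dimension $2m+1$, and $\mathcal P$ is defined by $3m$ inequalities.

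In the second case $S_{\min}$ contains $S_0$ and $I$, by Propositions \ref{prop:generate} and \ref{prop:explode}. So it equals $\Sn$ by Proposition \ref{prop:H}.

An admissible partition subspace contains $S_0$. It also contains $I$, because the diagonal entries of $T$ differ from all its other entries. So Proposition \ref{prop:H} applies again.
\end{proof}

\begin{cor}
It is coNP-hard to decide whether a given subspace of $\Sn$ is $\Dn$-positive. It is NP-hard to decide whether the partition algorithm returns $S_{\min}$, and to approximate $\dim S_{\min}$ within a factor $n^{2-\varepsilon}$, for any fixed $\varepsilon>0$.
\end{cor}
\begin{proof}
The subspace $S_0\ne\Sn$ contains $C$ and $T$, so it is $\Dn$-positive exactly in the first case of Theorem \ref{thm:main}. The partition algorithm returns $\Sn$, which is $S_{\min}$ exactly in the second case. The last claim follows from the theorem with $\varepsilon/2$ in place of $\varepsilon$.
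\end{proof}

Under a stronger assumption, even subspaces of nearly logarithmic dimension cannot be detected.

\begin{cor}
Suppose that the maximum cut problem on $m$ vertices cannot be solved in time $2^{o(m)}$, as is implied by the exponential time hypothesis \cite{IPZ}. Then, for each $\varepsilon>0$, no polynomial-time algorithm distinguishes $\dim S_{\min}\le(\log_2n)^{1+\varepsilon}$ from $S_{\min}=\Sn$.
\end{cor}
\begin{proof}
Use the same construction with $q=4^{\lceil m^{1/(1+\varepsilon)}\rceil}$. Then $2m+1\le(\log_2n)^{1+\varepsilon}$, and every polynomial in $q$ is $2^{o(m)}$.
\end{proof}

\section{Concluding remarks}
Restricting to partition subspaces can lose almost everything. A program on which the partition algorithm has no effect may still reduce to a small linear program. On the other hand, unless $\mathrm P=\mathrm{NP}$, the same loss is incurred by every polynomial-time algorithm that always returns an admissible subspace. By Theorem \ref{thm:main} it must return all of $\Sn$ on some programs with $\dim S_{\min}\le n^\varepsilon$. Some restriction is therefore necessary, and by Proposition \ref{prop:rigid} the one made in \cite{BdK} amounts, for \eqref{eq:prog}, to asking that the subspace contain the identity.

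Our instances are large and built for the purpose, and the hardness lies in certifying a subspace that is itself easy to write down. The result says nothing about particular families such as the relaxations of the quadratic assignment problem. We also do not know whether recognizing $\Dn$-positive subspaces belongs to coNP.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{BMW} L.~D. Baumert, W.~H. Mills and R.~L. Ward. Uniform cyclotomy. \emph{J. Number Theory} 14:67--82, 1982.
\bibitem{BdK} D. Brosch and E. de Klerk. Jordan symmetry reduction for conic optimization over the doubly nonnegative cone: theory and software. arXiv:2001.11348.
\bibitem{Del} P. Delsarte. An algebraic approach to the association schemes of coding theory. \emph{Philips Res. Rep. Suppl.} 10, 1973.
\bibitem{ES} E.~G. Effros and E. St{\o}rmer. Positive projections and Jordan structure in operator algebras. \emph{Math. Scand.} 45:127--138, 1979.
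\bibitem{GJS} M.~R. Garey, D.~S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1:237--267, 1976.
\bibitem{GSM} F. Goldberg and N. Shaked-Monderer. On the maximal angle between copositive matrices. arXiv:1307.7519.
\bibitem{GKMS} M. Grohe, K. Kersting, M. Mladenov and E. Selman. Dimension reduction via colour refinement. In \emph{Proc. European Symposium on Algorithms}, 2014.
\bibitem{HSW} H. Hu, R. Sotirov and H. Wolkowicz. Facial reduction for symmetry reduced semidefinite and doubly nonnegative programs. arXiv:1912.10245.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63:512--530, 2001.
\bibitem{Kad} R.~V. Kadison. A generalized Schwarz inequality and algebraic invariants for operator algebras. \emph{Ann. of Math.} 56:494--503, 1952.
\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.} 20(5):223--228, 1980.
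\bibitem{LNQY} C. Ling, J. Nie, L. Qi and Y. Ye. Biquadratic optimization over unit spheres and semidefinite programming relaxations. \emph{SIAM J. Optim.} 20:1286--1310, 2009.
\bibitem{MRK} M. Muzychuk, S. Reichard and M. Klin. On Jordan schemes. arXiv:1912.04551.
\bibitem{Nem} A. Nemirovskii. Several NP-hard problems arising in robust stability analysis. \emph{Math. Control Signals Systems} 6:99--105, 1993.
\bibitem{PP} F. Permenter and P.~A. Parrilo. Dimension reduction for semidefinite programs via Jordan algebras. \emph{Math. Program.} 181:51--84, 2020.
\bibitem{Rag} P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J. Comput. System Sci.} 37:130--143, 1988.
\end{thebibliography}
}

\end{document}
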